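\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=27mm]{geometry}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\Var}{\mathrm{Var}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Admissible improvements on inadmissible\\ generalized Bayes estimators of a normal mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown's 1971 integral test can show that a generalized Bayes estimator of a multivariate normal mean is inadmissible under quadratic loss, but it does not produce an admissible estimator that dominates it. We construct one for every inadmissible estimator whose prior is a scale mixture of spherical normals, with no regularity condition on the mixing measure. The prior is multiplied by an explicit tail integral, starting at a sufficiently large radius, and Stein's unbiased risk estimate (SURE) decreases at every point. Two examples, in each dimension $d\geq3$, show the limits of such a result. There is an inadmissible scale mixture estimator that no scale mixture estimator dominates. There are also smooth spherically symmetric priors, arbitrarily close to the flat prior, whose estimators are inadmissible although no generalized Bayes estimator improves on their SURE. Finally, every inadmissible estimator with finite risk is shown to have an admissible improvement with a positive analytic prior density, given implicitly by a convex minimization.
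\end{abstract}

\section{Introduction}
\label{sec:intro}
The theory of \citet{Brown-1971} can tell a statistician that a prior leads to an inadmissible estimator of a normal mean. The natural next question is which prior to use instead. We answer it for scale mixtures of spherical normals, and we identify an obstruction that arises for other priors.

Let $X\sim N_d(\mu,I)$, with density $\phi(x-\mu)$, and let $R(\mu,\delta)=E_\mu\|\delta(X)-\mu\|^2$. By a prior we mean a nonzero measure $P$ on $\mathbb{R}^d$ whose marginal density
\[
m_P(x)=\int\phi(x-\mu)P(\rd\mu)
\]
is finite for all $x$. The generalized Bayes estimator and its SURE are
\begin{equation}\label{eq:bayes}
\delta_P(x)=x+\nabla\log m_P(x),\qquad
\hat R_P(x)=d+2\Delta\log m_P(x)+\|\nabla\log m_P(x)\|^2 .
\end{equation}
When the risk is finite, the identity of \citet{Stein-1981} gives $R(\mu,\delta_P)=E_\mu[\hat R_P(X)]$. We write spherically symmetric functions as functions of $r=\|x\|$. We use the following results of \citet{Brown-1971}.
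\begin{quote}
\textbf{Theorem} Every admissible estimator agrees almost everywhere with some $\delta_P$. If $P$ is spherically symmetric and
\begin{equation}\label{eq:J}
J=\int_1^\infty\frac{\rd r}{r^{d-1}m_P(r)}
\end{equation}
is finite, then $\delta_P$ is inadmissible. If $J=\infty$ and $\nabla\log m_P$ is bounded, then $\delta_P$ is admissible.
\end{quote}
For $J<\infty$, \citet{DS-1997} obtained an explicit improvement on $\delta_P$ from a Riccati equation. \citet[Remark 2.1]{MS-2021} observed that the improvement found in this way is itself inadmissible. They singled out the construction of an admissible improvement as a difficult problem, and referred to \citet[p.~863]{Brown-1971} for related discussion. Complete class theory guarantees that such an improvement exists, so the problem is to identify one.

The classical solved case is the flat prior, for which $\delta_P=X$. For $d\ge3$ the harmonic prior $\|\mu\|^{2-d}$ of \citet{Stein-1981} gives an admissible improvement. Other Bayes improvements on $X$ are due to \citet{Strawderman-1971} and \citet{FSW-1998}, and \citet{Kubokawa-1991} showed that the harmonic prior also improves on the James--Stein estimator. Later work on Brown's criterion, from \citet{BH-1982} to \citet{Roshka-2026}, is mainly concerned with deciding admissibility. The idea of improving a prior by multiplying it by a superharmonic function is familiar in asymptotic theory; see for example \citet{Komaki-2006}. We use the same idea. The difficulty in an exact comparison is that the posterior mean of a superharmonic function need not be superharmonic.

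In this paper a scale mixture is a prior of the form
\begin{equation}\label{eq:mixture}
P=\int_{[0,\infty)}N_d(0,gI)\,\Pi(\rd g),\qquad 0<\int_{[0,\infty)}\frac{\Pi(\rd g)}{(g+1)^{d/2}}<\infty .
\end{equation}
The second condition only says that $P$ is a prior. The measure $\Pi$ may be discrete, and it may have an atom at $g=0$. Our main result is the following.

\begin{thm}\label{thm:main}
Let $P$ be a scale mixture such that $\delta_P$ is inadmissible. Then $J<\infty$. For $T\geq1$ define
\begin{equation}\label{eq:Q}
Q(\rd\mu)=h(\|\mu\|)P(\rd\mu),\qquad
h(t)=\int_{\max(t,T)}^\infty\frac{1-\sqrt{T/s}}{s^{d-1}m_P(s)}\,\rd s .
\end{equation}
There is a $T_0$, depending only on $d$ and $m_P(0)J$, such that for every $T\geq T_0$ the estimator $\delta_Q$ is admissible and
\[
\hat R_Q(x)<\hat R_P(x)\ \text{ for all }x,\qquad R(\mu,\delta_Q)<R(\mu,\delta_P)\ \text{ for all }\mu .
\]
\end{thm}

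One might hope to modify only the mixing measure, so that the new prior is again a scale mixture. Theorem \ref{thm:closure} shows that this is not always possible. One might also hope to extend Theorem \ref{thm:main} to all spherically symmetric priors with bounded risk. Theorem \ref{thm:sure} shows that the SURE inequality then fails for every choice of $Q$, already for the densities $1-\theta\cos\|\mu\|$ with $0<\theta<1$ and $d\ge3$. Both failures are caused by complex zeros of the marginal density. If one gives up the closed form and the SURE inequality, Theorem \ref{thm:general} provides an admissible improvement with an analytic prior density for any inadmissible estimator of finite risk.

Section \ref{sec:improve} contains the two constructions and Section \ref{sec:limits} the two impossibility results. The longer calculations and two lemmas are in the appendices. Throughout, $C$ denotes a finite positive constant that may change from line to line.

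\section{Admissible improvements}
\label{sec:improve}
To compare two priors $P$ and $Q$, write
\[
m=m_P,\qquad u=\frac{m_Q}{m},\qquad f=\log u,\qquad Lu=\frac{\mathrm{div}(m\nabla u)}{m}.
\]
Here $L$ is the generator of Brown's diffusion. By \eqref{eq:bayes},
\begin{equation}\label{eq:diff}
\hat R_Q-\hat R_P=2Lf+\|\nabla f\|^2=2\frac{Lu}{u}-\frac{\|\nabla u\|^2}{u^2}.
\end{equation}
For spherically symmetric $P$, put
\[
p(r)=r^{d-1}m(r),\qquad j(r)=\int_r^\infty\frac{\rd s}{p(s)}.
\]
Then $J=j(1)$, and $Lu=(pu')'/p$ when $u$ is spherically symmetric.

\subsection{An explicit improvement for scale mixtures}
Let $P$ be a scale mixture and put $\lambda=1/(g+1)$. After multiplying $P$ by a constant, we have
\begin{equation}\label{eq:laplace}
m(r)=\int_{(0,1]}e^{-\lambda r^2/2}\,\nu(\rd\lambda)
\end{equation}
for a probability measure $\nu$. The posterior law of $\lambda$ is $e^{-\lambda r^2/2}\nu(\rd\lambda)/m(r)$, and given $(x,\lambda)$,
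\begin{equation}\label{eq:posterior}
\mu=(1-\lambda)x+\xi,\qquad \xi\sim N_d(0,(1-\lambda)I).
\end{equation}
Thus $\delta_P=(1-\bar\lambda)x$, where $\bar\lambda(r)=E[\lambda\mid x]$ satisfies $\bar\lambda'(r)=-r\Var(\lambda\mid x)\leq0$. Since $m$ is decreasing,
\begin{equation}\label{eq:jlower}
j(r)\geq\int_r^{2r}\frac{\rd s}{p(s)}\geq\frac{2^{1-d}\,r}{p(r)}.
\end{equation}
The main work lies in the following proposition, which is proved in Appendix \ref{app:prop}.

\begin{prop}\label{prop:super}
Let $P$ be a scale mixture with $J<\infty$, and let $Q$ be given by \eqref{eq:Q}.
\begin{enumerate}
\item There is a $T_0$, depending only on $d$ and $m(0)J$, such that $Lu<0$ on $\mathbb{R}^d$ whenever $T\geq T_0$.
\item The function $\nabla\log m$ is bounded, and for every $T\geq1$ we have $u(r)\leq3j(r)$ for all large $r$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
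Lemma \ref{lem:divergent} gives $J<\infty$. Let $T\geq T_0$. Part 1 of Proposition \ref{prop:super} and \eqref{eq:diff} give $\hat R_Q<\hat R_P$. Part 1 also shows that $-pu'$, which vanishes at $r=0$, is increasing. As $u$ is positive,
\[
u(r)\geq\int_r^\infty\frac{-p(s)u'(s)}{p(s)}\,\rd s\geq-p(r)u'(r)j(r).
\]
With \eqref{eq:jlower}, this yields $0\leq-u'/u\leq2^{d-1}/r$. Hence $\nabla\log m_Q=\nabla\log m+\nabla u/u$ is bounded, by Part 2. Both risks are therefore finite, and the risk inequality follows by taking expectations. Finally, $j$ decreases to zero, so for large $r_0$,
\[
\int_{r_0}^\infty\frac{\rd r}{r^{d-1}m_Q(r)}=\int_{r_0}^\infty\frac{\rd r}{p(r)u(r)}
\geq\frac13\int_{r_0}^\infty\frac{-j'(r)}{j(r)}\,\rd r=\infty .
\]
By Brown's theorem, $\delta_Q$ is admissible.
\end{proof}

\begin{remark}
We have not evaluated $T_0$ numerically. The proof applies to any $T\geq1$ for which $Lu<0$, and this is an inequality in the single variable $r$.
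\end{remark}

\begin{remark}
\citet{MS-2021} study the mixing densities
\[
\pi(g;a,b,c)=(g+1)^a\{g/(g+1)\}^b\{\log(g+1)+1\}^c,\qquad a<d/2-1,\quad b>-1 .
\]
These give inadmissible estimators when $a>0$, and when $a=0$ and $c>1$. Both $m(r)$ and the prior density at radius $r$ are asymptotic to multiples of $r^{2-d+2a}(\log r)^c$, and $h(r)\sim j(r)$. So for $a>0$ the density of $Q$ has the tail $\|\mu\|^{2-d}$ of the harmonic prior. For $a=0$ it has the tail $\|\mu\|^{2-d}\log\|\mu\|$, which is that of the admissible boundary case $c=1$.
\end{remark}

\subsection{An implicit improvement for general estimators}
Let $\delta_0$ be an estimator whose risk is finite for all $\mu$. Write $D_\delta(\mu)=R(\mu,\delta_0)-R(\mu,\delta)$. On the convex set of estimators with $D_\delta\geq0$, consider the convex functional
\[
V(\delta)=\int_{\mathbb{R}^d}\frac{e^{-(d+1)\|\mu\|^2}}{D_\delta(\mu)^{d}}\,\rd\mu .
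\]
Selecting an undominated point by a criterion that penalizes small gains is in the spirit of \citet{Nash-1950}. The passage from bounded to unbounded parameter sets below follows \citet{Sacks-1963} and \citet{Brown-1971}.

\begin{thm}\label{thm:general}
Suppose that $\delta_0$ is inadmissible and has finite risk. Then $V$ has a minimizer, unique up to null sets. The minimizer is admissible, and it is the generalized Bayes estimator $\delta_\pi$ of a positive real analytic density $\pi$ satisfying
\begin{equation}\label{eq:fixed}
R(\mu,\delta_0)-R(\mu,\delta_\pi)=e^{-\|\mu\|^2}\pi(\mu)^{-1/(d+1)}\quad\text{for all }\mu .
\end{equation}
\end{thm}

\begin{proof}
A risk function that is finite everywhere is real analytic, since it is built from Laplace transforms. Also
\begin{equation}\label{eq:midpoint}
D_{(\delta+\delta')/2}=\tfrac12(D_\delta+D_{\delta'})+\tfrac14E_\mu\|\delta-\delta'\|^2 .
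\end{equation}
Let $\tilde\delta$ be the average of $\delta_0$ and an estimator that dominates it. Since $\phi(x-\mu)\geq(2\pi)^{-d/2}e^{-\|x\|^2-\|\mu\|^2}$, \eqref{eq:midpoint} gives $D_{\tilde\delta}(\mu)\geq C^{-1}e^{-\|\mu\|^2}$. Hence $V(\tilde\delta)<\infty$.

For $n\ge1$ let $B_n=\{\|\mu\|\leq n\}$, and let $V_n$ be the integral defining $V$ restricted to $B_n$. We minimize $V_n$ over estimators of finite risk with $D_\delta\geq0$ on $B_n$. Projection onto $B_n$ does not increase the loss for $\mu\in B_n$, so a minimizing sequence can be taken bounded in $L^\infty$. The risk is lower semicontinuous under weak-$*$ convergence, and Fatou's lemma gives a bounded minimizer $\delta_n$ with $V_n(\delta_n)\leq V(\tilde\delta)$.

The function $D_{\delta_n}$ is Lipschitz on $B_n$, so a zero in $B_n$ would make $V_n(\delta_n)$ infinite. Thus $D_{\delta_n}>0$ on $B_n$, and $\delta_n+\epsilon\zeta$ is feasible for every bounded $\zeta$ and all small $|\epsilon|$. Differentiation at $\epsilon=0$ gives
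\[
\int E_\mu[(\delta_n-\mu)^\T\zeta]\,\pi_n(\mu)\,\rd\mu=0,\qquad
\pi_n(\mu)=\left\{\frac{e^{-\|\mu\|^2}}{D_{\delta_n}(\mu)}\right\}^{d+1}1_{B_n}(\mu).
\]
So we may take $\delta_n=\delta_{\pi_n}$. Equivalently $\delta_n=\nabla\Lambda_n$, where $\Lambda_n$ is the cumulant generating function of the probability measure $\kappa_n(\rd\mu)=c_ne^{-\|\mu\|^2/2}\pi_n(\mu)\rd\mu$ and $c_n$ is the normalizing constant.

Since $R(0,\delta_n)\leq R(0,\delta_0)$, the $\delta_n$ are bounded in $L^2$ on each ball. Convexity of $\Lambda_n$ gives $(y-x)^\T\delta_n(x)\leq(y-x)^\T\delta_n(y)$. Averaging over $y$ in the unit ball centered at $x+2\omega$, for any unit vector $\omega$, shows that the $\delta_n$ are locally uniformly bounded. So are the $\Lambda_n$, because $\Lambda_n(0)=0$. Along a subsequence, therefore, $\kappa_n$ converges weakly to a probability measure $\kappa$ with an everywhere finite cumulant generating function $\Lambda$, and $\delta_n\to\delta_*=\nabla\Lambda$ pointwise.

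For any $A>0$, apply the bound $R(\mu,\delta_n)\leq R(\mu,\delta_0)$, valid for large $n$, at the $2d$ points of norm $A\sqrt d$ on the coordinate axes. It follows that $\sup_n\int\|\delta_n\|^2e^{A\|x\|}\phi(x)\rd x<\infty$. Consequently $D_{\delta_n}\to D_{\delta_*}\geq0$ locally uniformly. By Fatou's lemma,
\[
V(\delta_*)\leq\liminf_n V_n(\delta_n)\leq V(\delta)\quad\text{whenever }D_\delta\geq0 .
\]
Thus $\delta_*$ minimizes $V$, and $D_{\delta_*}>0$ everywhere, as before. Hence $\pi_n$ converges locally uniformly to the positive analytic function $\pi=\{e^{-\|\mu\|^2}/D_{\delta_*}\}^{d+1}$. Integrating compactly supported continuous functions against $\kappa_n$ shows that $c_n$ has a limit in $(0,\infty)$ and that $\kappa$ is proportional to $e^{-\|\mu\|^2/2}\pi(\mu)\rd\mu$. So $\pi$ is a prior, $\delta_*=\delta_\pi$, and \eqref{eq:fixed} holds.

An estimator dominating $\delta_*$ would have strictly smaller risk on an open set, and hence a smaller value of $V$. So $\delta_*$ is admissible. Uniqueness follows from \eqref{eq:midpoint}.
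\end{proof}

\section{Limits on admissible improvements}
\label{sec:limits}
The two results of this section rest on the same observation. If $Q$ improves on $P$, then on suitable distant intervals $u'$ must be very close to a nonzero multiple of $1/p$. But $u$ is a ratio of holomorphic functions, so $u'$ has no residues, whereas $1/p$ has a nonzero residue at each simple complex zero of $m$. Lemma \ref{lem:residue} makes this conflict quantitative.

We also use the following elementary fact about a positive sequence $(x_k)$:
\begin{equation}\label{eq:growth}
\text{if $x_k$ grows at most polynomially, then $x_{k+1}\leq(1+k^{-1/2})x_k$ for infinitely many $k$.}
\end{equation}

\subsection{Improvement of the unbiased risk estimate}
Some inadmissible estimators cannot be improved through SURE at all. The positive-part James--Stein estimator is the standard example \citep{Brown-1988}; see also \citet{MS-2017} on quasi-admissibility. The situation below is different. The estimator is generalized Bayes, and the Riccati method does improve on its SURE. However, no estimator that improves on its SURE is admissible.

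\begin{thm}\label{thm:sure}
Let $d\geq3$, $0<\theta<1$ and $P(\rd\mu)=(1-\theta\cos\|\mu\|)\rd\mu$. Then $\delta_P$ has bounded risk and is inadmissible. If $Q$ is any prior, spherically symmetric or not, with $\hat R_Q(x)\leq\hat R_P(x)$ for all $x$, then $\delta_Q=\delta_P$.
\end{thm}

In particular, every admissible estimator that dominates $\delta_P$, including that of Theorem \ref{thm:general}, has larger SURE than $\delta_P$ on some nonempty open set.

\begin{proof}[Proof of Theorem \ref{thm:sure}]
We have $1-\theta\leq m\leq1+\theta$, and $\nabla m$ is bounded. So the risk is bounded and $J<\infty$.

Suppose that $\hat R_Q\leq\hat R_P$ and that $f$ is not constant. Let $\sigma$ be the uniform distribution on the unit sphere, and put
\[
\Phi(r)=-p(r)\int\partial_rf(r\omega)\,\sigma(\rd\omega).
\]
Then $\Phi(0)=0$. By the divergence theorem, \eqref{eq:diff} and the Cauchy--Schwarz inequality,
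\begin{equation}\label{eq:riccati}
\Phi'(r)=-p(r)\int Lf(r\omega)\,\sigma(\rd\omega)\geq\frac{p(r)}2\int\|\nabla f(r\omega)\|^2\sigma(\rd\omega)\geq\frac{\Phi(r)^2}{2p(r)} .
\end{equation}
Thus $\Phi$ is nondecreasing and eventually positive. Integrating $(-1/\Phi)'\geq1/(2p)$ over $(r,\infty)$ gives, for large $r$,
\begin{equation}\label{eq:Phibounds}
C^{-1}\leq\Phi(r)\leq2/j(r)\leq Cr^{d-2}.
\end{equation}

The function $M_*(z)=1-\theta e^{-1/2}\cos z$ has a simple zero at $iy_0$, where $y_0>0$ and $\cosh y_0=e^{1/2}/\theta$. Take the integer $K$ from Lemma \ref{lem:residue} with $K_0=y_0+1$, and put
\[
r_k=2\pi Kk,\qquad\gamma_k=r_k^{1-d}\,\Phi(r_k-K).
\]
By \eqref{eq:Phibounds}, for large $k$,
\begin{equation}\label{eq:gamma}
C^{-1}k^{1-d}\leq\gamma_k\leq C/k .
\end{equation}
By \eqref{eq:growth}, there are infinitely many $k$ with $\Phi(r_k+K)\leq(1+k^{-1/2})\Phi(r_k-K)$. From now on we consider only these $k$. Define
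\[
F_\omega(t)=f((r_k+t)\omega)-f(r_k\omega),\qquad \mathcal{E}(\omega)=\int_{-K}^KF_\omega'(t)^2\,\rd t .
\]
The definition of $\Phi$ and the first inequality in \eqref{eq:riccati} give, uniformly for $|t|\leq K$,
\begin{equation}\label{eq:window}
m(r_k+t)\int F_\omega'(t)\,\sigma(\rd\omega)=-\gamma_k\{1+O(k^{-1/2})\},\qquad
\int\mathcal{E}\,\rd\sigma\leq C\gamma_kk^{-1/2}.
\end{equation}

Let $\Omega=\{\omega:\mathcal{E}(\omega)\leq1\}$. On $\Omega$ we have $|F_\omega(t)|\leq\sqrt{K\mathcal{E}(\omega)}\leq\sqrt K$ for $|t|\leq K$. The marginal density of any prior extends to an entire function, and
\[
|m_Q((r+iy)\omega)|\leq e^{y^2/2}m_Q(r\omega),
\]
because the same bound holds for the kernel $\phi$. Hence the functions
\[
M_k(z)=m(r_k+z),\qquad N_k(z)=\int_\Omega\frac{m_Q((r_k+z)\omega)}{u(r_k\omega)}\,\sigma(\rd\omega)
\]
are holomorphic and uniformly bounded on $|z|<K$. Since $\|r_k\omega+y\|-r_k\to\omega^\T y$ and $r_k$ is a multiple of $2\pi$, dominated convergence gives
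\[
M_k(z)=\int_{\mathbb{R}^d}\phi(z\omega-y)(1-\theta\cos\|r_k\omega+y\|)\,\rd y\to M_*(z)
\]
locally uniformly.

For real $t$ we have $(N_k/M_k)'=\int_\Omega F_\omega'e^{F_\omega}\sigma(\rd\omega)$. By the Cauchy--Schwarz inequality,
\[
\int_{-1}^1|F_\omega'|\,|e^{F_\omega}-1|\,\rd t\leq C\mathcal{E}(\omega)\quad(\omega\in\Omega),\qquad
\int_{-1}^1|F_\omega'|\,\rd t\leq2\mathcal{E}(\omega)\quad(\omega\notin\Omega).
\]
Together with \eqref{eq:window}, these bounds give
\[
\int_{-1}^1|M_k(N_k/M_k)'+\gamma_k|\,\rd t\leq C\gamma_kk^{-1/2}.
\]
Lemma \ref{lem:residue} now yields $\gamma_k=O(k^{-d})$, which contradicts \eqref{eq:gamma}. So $f$ is constant, and $\delta_Q=\delta_P$.
\end{proof}

\subsection{Improvement within the class of scale mixtures}
The next result compares risks, not their unbiased estimates. The mixing measure is a discrete analogue of $\pi(g;0,0,2)$, so it lies just on the inadmissible side of the boundary.

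\begin{thm}\label{thm:closure}
Let $d\geq3$, and let $P$ be the scale mixture whose mixing measure puts mass $k^2\rho^k$ at $g=\rho^k-1$ for $k=1,2,\dots$. If $\rho$ is sufficiently large, depending on $d$, then $\delta_P$ has bounded risk and is inadmissible, and every scale mixture $Q$ with $R(\mu,\delta_Q)\leq R(\mu,\delta_P)$ for all $\mu$ satisfies $\delta_Q=\delta_P$.
\end{thm}

The proof is in Appendix \ref{app:closure}. For this $P$, the improving prior in Theorem \ref{thm:main} necessarily lies outside the class \eqref{eq:mixture}.

\section{Concluding remarks}
For scale mixtures of spherical normals, the integral that detects inadmissibility also removes it. A modified tail of Brown's integral, used as a factor in the prior, gives an admissible estimator with smaller risk everywhere. In particular, if the original estimator is minimax, the new one is admissible and minimax.

Theorems \ref{thm:sure} and \ref{thm:closure} help to explain why the general problem is hard: the two usual tools, SURE and a change of hyperprior, can each fail. For other priors with finite risk, Theorem \ref{thm:general} gives an admissible improvement, but not in closed form. We do not know a closed-form admissible improvement for the prior in Theorem \ref{thm:sure}.

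\appendix

\section{Proof of Proposition \ref{prop:super}}
\label{app:prop}
We normalize $m(0)=1$, as in \eqref{eq:laplace}. In this appendix the constants, and the meaning of ``large $r$'', depend only on $d$ and $J$. They never depend on $T\geq1$. We write $\ell=\log r$, and $E$ and $\Pr$ refer to the posterior distribution given $x$. We regard $h$ as a function on $\mathbb{R}^d$, so that $u(x)=E[h(\mu)]$.

\subsection{Preliminary bounds}
By \eqref{eq:jlower} and $m\leq1$,
\begin{equation}\label{eq:pbounds}
C^{-1}r\leq p(r)\leq r^{d-1}\qquad(r\geq1).
\end{equation}
Therefore $\Pr(\lambda r^2>\ell^2)\leq e^{-\ell^2/2}/m(r)\leq Cr^{d-2}e^{-\ell^2/2}$. With $\xi$ as in \eqref{eq:posterior}, it follows that the event
\[
\mathcal{G}=\{\lambda\leq\ell^2/r^2,\ \|\xi\|\leq\ell\}
\]
satisfies
\begin{equation}\label{eq:bad}
\Pr(\mathcal{G}^c)=O(r^{-d-4}).
\end{equation}
In particular $\bar\lambda=O(\ell^2/r^2)$ and $E[\lambda^2]=O(\ell^4/r^4)$. Let $w(x)=\bar\lambda(r)x=-\nabla\log m(x)$. Using $\bar\lambda'=-r\Var(\lambda\mid x)$, we obtain
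\begin{equation}\label{eq:w}
\|w\|=O(\ell^2/r),\qquad\|\nabla w\|=O(\ell^4/r^2),\qquad|p'/p|=O(\ell^2/r).
\end{equation}
Since $\lambda\leq1$, these estimates show that $w$ is bounded on all of $\mathbb{R}^d$, and so is
\[
v(x)=\mathrm{div}\,\delta_P(x)=E\|\mu-\delta_P(x)\|^2=d(1-\bar\lambda)+r^2\Var(\lambda\mid x).
\]
Fix $C_0>0$ with $v\leq C_0^2$.

Let $\psi(s)=\max(0,1-\sqrt{T/s})$, so that
\[
h'=-\psi/p,\qquad Lh=-\psi'/p,\qquad 0\leq\psi\leq1,\qquad0\leq\psi'(s)\leq1/(2s).
\]
By \eqref{eq:pbounds} and \eqref{eq:w}, the function $h$, its gradient, and the Lipschitz constant of its gradient are bounded by $C$. For large $r$ and almost every $y$ with $\|y-x\|\leq2\ell$, \eqref{eq:w} also gives
\begin{equation}\label{eq:local}
\frac12\leq\frac{p(\|y\|)}{p(r)}\leq2,\qquad\|\nabla h(y)\|\leq\frac2{p(r)},\qquad
\|\nabla^2h(y)\|\leq\frac{C\ell^2}{rp(r)} .
\end{equation}
On $\mathcal{G}$ we have $\|\mu-x\|\leq\ell+\ell^2/r\leq2\ell$.

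\subsection{The region $r\leq T-C_0$}
Differentiation under the integral sign gives
\[
m(x)\nabla u(x)=\int h(\mu)\{\mu-\delta_P(x)\}\phi(x-\mu)P(\rd\mu).
\]
Taking the divergence, we find for every $x$ that
\begin{equation}\label{eq:Lu}
Lu(x)=E[h(\mu)W],\qquad W=\{\mu-\delta_P(x)\}^\T(\mu-x)-v(x).
\end{equation}
As $E[W]=0$, this equals $-E[\{h(0)-h(\mu)\}W]$. The factor $h(0)-h(\mu)$ is zero for $\|\mu\|\leq T$ and positive for $\|\mu\|>T$. If $r\leq T-C_0$ and $\|\mu\|>T$, then $\mu^\T x\leq\|\mu\|r$ gives
\[
\{\mu-(1-\bar\lambda)x\}^\T(\mu-x)\geq\{\|\mu\|-(1-\bar\lambda)r\}(\|\mu\|-r)>C_0^2,
\]
so $W>0$. Since $J<\infty$, the measure $\Pi$ is not concentrated at $g=0$, and so $\Pr(\|\mu\|>T)>0$. Hence $Lu(x)<0$ in this region.

\subsection{The region $r>T-C_0$}
Put $\beta=1-\lambda$. By \eqref{eq:posterior}, $\mu-x=\xi-\lambda x$ and $\mu-\delta_P(x)=\xi-(\lambda-\bar\lambda)x$. Thus
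\begin{gather*}
W=(\|\xi\|^2-d\beta)-(2\lambda-\bar\lambda)x^\T\xi+B,\\
B=\lambda(\lambda-\bar\lambda)r^2-r^2\Var(\lambda\mid x)-d(\lambda-\bar\lambda),
\end{gather*}
and $E[B]=0$. Gaussian integration by parts, conditionally on $\lambda$, gives
\[
E[h(\mu)\xi\mid\lambda]=\beta E[\nabla h(\mu)\mid\lambda],\qquad
E[h(\mu)(\|\xi\|^2-d\beta)\mid\lambda]=\beta^2E[\Delta h(\mu)\mid\lambda].
\]
Substituting $\Delta h=Lh+w^\T\nabla h$, we can write \eqref{eq:Lu} as $Lu(x)=-A_1+A_2+A_3$, where
\begin{align*}
A_1&=E\big[\beta^2\psi'(\|\mu\|)/p(\|\mu\|)\big],\\
A_2&=E\big[\{\beta^2w(\mu)-\beta(2\lambda-\bar\lambda)x\}^\T\nabla h(\mu)\big],\\
A_3&=E\big[B\{h(\mu)-h(x)\}\big].
\end{align*}
We estimate these terms for large $r$ with $r>T-C_0$.

The integrand of $A_1$ is nonnegative. On $\mathcal{G}$ we have $\beta\geq1/2$ and $\lambda r\leq1$. So the event $\mathcal{G}\cap\{x^\T\xi/r\geq C_0+1\}$ has probability at least $C^{-1}$, and on this event $T<r+C_0\leq\|\mu\|\leq2r$. There $\psi'(\|\mu\|)\geq(2r)^{-3/2}/2$, and \eqref{eq:local} gives
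\begin{equation}\label{eq:A1}
A_1\geq\frac{1}{Cr^{3/2}p(r)} .
\end{equation}

The integrands of $A_2$ and $A_3$ are $O(r^2)$. By \eqref{eq:bad} and \eqref{eq:pbounds}, the event $\mathcal{G}^c$ contributes $O(1/\{r^2p(r)\})$ to each. On $\mathcal{G}$, \eqref{eq:w} and \eqref{eq:local} give
\begin{gather*}
\beta^2w(\mu)-\beta(2\lambda-\bar\lambda)x=2(\bar\lambda-\lambda)x+O(\ell^5/r^2),\qquad
(\bar\lambda-\lambda)x=O(\ell^2/r),\\
\nabla h(\mu)=\nabla h(x)+O(\ell^3/\{rp(r)\}).
\end{gather*}
On $\mathcal{G}$ the integrand of $A_2$ is therefore $2(\bar\lambda-\lambda)x^\T\nabla h(x)+O(\ell^5/\{r^2p(r)\})$. The first of these terms has posterior mean zero, and its integral over $\mathcal{G}^c$ is again $O(1/\{r^2p(r)\})$. For $A_3$, we have $B=O(\ell^4/r^2)$ and $|h(\mu)-h(x)|\leq4\ell/p(r)$ on $\mathcal{G}$. Altogether,
\begin{equation}\label{eq:A23}
|A_2|+|A_3|\leq\frac{C\ell^5}{r^2p(r)} .
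\end{equation}
By \eqref{eq:A1} and \eqref{eq:A23}, there is an $r_1\geq1$, depending only on $d$ and $J$, such that $Lu(x)<0$ whenever $r>\max(r_1,T-C_0)$. Part 1 follows with $T_0=r_1+C_0$.

\subsection{The upper bound for $u$}
We have already seen that $\nabla\log m=-w$ is bounded. For large $r$, \eqref{eq:local} and \eqref{eq:jlower} show that on $\mathcal{G}$,
\[
h(\mu)\leq j(\|\mu\|)\leq j(r)+4\ell/p(r)\leq2j(r).
\]
Also $h\leq J$ everywhere, and $j(r)\geq2^{1-d}r^{2-d}$. By \eqref{eq:bad}, $u(r)\leq2j(r)+J\Pr(\mathcal{G}^c)\leq3j(r)$ for large $r$. This proves Part 2. \qed

\section{Proof of Theorem \ref{thm:closure}}
\label{app:closure}
In this appendix the constants may depend on $d$, $\rho$ and $Q$. Put $\alpha=d/2-1>0$. After multiplying $P$ by a constant,
\[
m(r)=\sum_{k\geq1}k^2\rho^{-\alpha k}\exp(-\rho^{-k}r^2/2).
\]
Splitting the sum where $\rho^k$ crosses $r^2$ shows that $m(r)\asymp r^{-2\alpha}\log^2r$ for $r\geq2$, where $\asymp$ means that the ratio is bounded above and away from zero. The same estimate holds with $\alpha+1$ in place of $\alpha$. Hence, for $r\ge2$,
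\begin{equation}\label{eq:orders}
p(r)\asymp r\log^2r,\qquad j(r)\asymp1/\log r,\qquad\bar\lambda(r)\leq C/r^2 .
\end{equation}
So $\delta_P$ has bounded risk and is inadmissible. Suppose that $Q$ is a scale mixture with $R(\mu,\delta_Q)\leq R(\mu,\delta_P)$ for all $\mu$, and that $f$ is not constant. We derive a contradiction when $\rho$ is large.

\subsection{Smoothness of the two marginals}
The bound $\bar\lambda\leq C/r^2$ implies $m(r/2)\leq Cm(r)$. Since $(\lambda r^2)^ne^{-\lambda r^2/2}\leq C_ne^{-\lambda r^2/8}$, it follows that $E[\lambda^n\mid x]=O(r^{-2n})$ for every $n$. Differentiating the mixture representation of $m$, we conclude that
\begin{equation}\label{eq:symbol}
\text{each partial derivative of $\log m$ of order $n\geq1$ is $O((1+r)^{-n})$.}
\end{equation}
In particular $\hat R_P=d+O((1+r)^{-2})$, and so $R(\mu,\delta_Q)\leq R(\mu,\delta_P)\leq d+C/t^2$, where $t=\|\mu\|>0$.

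We transfer \eqref{eq:symbol} to $m_Q$ by the method of \citet{HL-1951}. Write $\delta_Q=(1-\bar\lambda_Q)x$. Its bias is $-y(t)\mu/t^2$, where $y(t)=E_\mu[\bar\lambda_Q(\|X\|)X^\T\mu]$. By the information inequality, the risk is at least $d$ plus the squared norm of the bias plus twice its divergence. Therefore
\[
y^2-2ty'-2(d-2)y\leq C .
\]
If $y$ ever exceeded a sufficiently large constant, we would have $y>0$ and $(-1/y)'\geq1/(4t)$ from that point on, which is impossible. So $y$ is bounded above.

On the event $\|X-\mu\|\leq t/2$ we have $X^\T\mu\geq t^2/2$ and $\bar\lambda_Q(\|X\|)\geq\bar\lambda_Q(2t)$. The negative part of $X^\T\mu$ has bounded expectation. Hence $y(t)\geq C^{-1}t^2\bar\lambda_Q(2t)-C$ for $t\geq1$. Thus $\bar\lambda_Q(r)\leq C/r^2$, and \eqref{eq:symbol} holds for $m_Q$ as well.

\subsection{An approximate Riccati inequality}
Let $S=\hat R_Q-\hat R_P$ and $\Phi=-pf'$. By \eqref{eq:symbol}, $S$ is bounded and its second derivatives are $O((1+r)^{-4})$. A Taylor expansion on $\|X-\mu\|\leq\|\mu\|/2$ gives
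\[
0\geq E_\mu[S(X)]=S(\mu)+O(\|\mu\|^{-4}).
\]
By \eqref{eq:diff} and \eqref{eq:orders}, there is then a constant $C_1>0$ such that
\[
\Phi'=\frac{p}{2}\{(f')^2-S\}\geq\frac{\Phi^2}{2p}-\frac{C_1}{r^2}\qquad(r\geq2).
\]
So $\Psi(r)=\Phi(r)-C_1/r$ satisfies $\Psi'\geq\Phi^2/(2p)\geq0$ for $r\geq2$.

We claim that $\Psi$ is eventually positive. Let $P_i$ be the finite measure formed by the first $i$ components of $P$, let $m_i$ be its marginal, and put $U_i=m_i/m$. Each component of $m_i$ has a larger $\lambda$ than each component of $m-m_i$, so $U_i$ is decreasing. Integrate $E_\mu[S(X)]\leq0$ against $P_i$ and use \eqref{eq:diff}. This gives
\[
0\geq\int_0^\infty\{-2\Phi'+p(f')^2\}U_i\,\rd r .
\]
As $m_i$ has Gaussian tails, we may integrate by parts to obtain
\[
2\int_0^\infty\Phi\,(-U_i')\,\rd r\geq\int_0^\infty(f')^2m_1r^{d-1}\,\rd r>0 .
\]
The middle expression does not depend on $i$. The measures $-U_i'\,\rd r$ have mass at most one, and their mass on any bounded interval tends to zero because $U_i\to1$. Hence $\limsup_{r\to\infty}\Phi(r)>0$, and the claim follows from the monotonicity of $\Psi$.

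For large $r$ we now have $\Phi\geq\Psi>0$, so $\Psi'\geq\Psi^2/(2p)$. As in \eqref{eq:Phibounds},
\begin{equation}\label{eq:Psibounds}
C^{-1}\leq\Psi(r)\leq2/j(r)\leq C\log r .
\end{equation}

\subsection{The complex zero}
Take $K$ from Lemma \ref{lem:residue} with $K_0=4$. Put $\tau=\alpha\log\rho$, and assume $\rho>3$ and $\tau>2K$. For $|z|\leq K$, define
\[
r_k(z)=\{2\rho^k(\tau+z)\}^{1/2},\qquad
M_k(z)=\frac{r_k(z)^d\,m(r_k(z))}{k^2\rho^k},\qquad
N_k(z)=\frac{r_k(z)^d\,m_Q(r_k(z))}{k^2\rho^k\,u(r_k(0))}.
\]
These functions are holomorphic, since $m$ and $m_Q$ are Laplace transforms in $r^2/2$ and $\mathrm{Re}(\tau+z)>K$. For the same reason,
\begin{equation}\label{eq:Nbound}
|N_k(z)|\leq CN_k(\mathrm{Re}\,z).
\end{equation}
Shifting the index in the series for $m$ by $k$ shows that $M_k$ converges uniformly on $|z|\leq K$ to
\[
M_*(z)=\frac{\{2(\tau+z)\}^{d/2}}{\rho^{\alpha}}\sum_{n\in\mathbb{Z}}\rho^{\alpha(1-n)}\exp\{-\rho^{-n}(\tau+z)\}.
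\]
The term $n=0$ of the sum equals $e^{-z}$. As $\rho\to\infty$, the term $n=1$ tends to $1$ and the sum of the remaining terms tends to $0$, uniformly on $|z|\leq K$. The limit $1+e^{-z}$ has a simple zero at $i\pi$. By Hurwitz's theorem, $M_*$ has a simple zero in $|z|<4$ once $\rho$ exceeds a bound depending only on $d$. Fix such a $\rho$.

We have $r_k(K)<r_{k+1}(-K)$ and $\log r_k(-K)\asymp k$. Put $\gamma_k=\Psi(r_k(-K))/k^2$. By \eqref{eq:Psibounds}, for large $k$,
\begin{equation}\label{eq:gamma2}
C^{-1}k^{-2}\leq\gamma_k\leq C/k .
\end{equation}
By \eqref{eq:growth}, $\Psi(r_k(K))\leq(1+k^{-1/2})\Psi(r_k(-K))$ for infinitely many $k$. For these $k$, let $F_k(t)=f(r_k(t))-f(r_k(0))$. Since $r_k'=\rho^k/r_k$, and $\Phi-\Psi$ is exponentially small in $k$ at $r_k(t)$,
\[
M_k(t)F_k'(t)=-\Phi(r_k(t))/k^2=-\gamma_k\{1+O(k^{-1/2})\}\qquad(|t|\leq K).
\]
As $M_*$ is positive on $[-K,K]$, it follows that $F_k=O(1/k)$ there. On this interval $N_k=M_ke^{F_k}$. So the $N_k$ are uniformly bounded on $|z|\leq K$ by \eqref{eq:Nbound}, and
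\[
M_k(N_k/M_k)'=M_kF_k'e^{F_k}=-\gamma_k\{1+O(k^{-1/2})\}\qquad\text{on }[-1,1].
\]
Lemma \ref{lem:residue} gives $\gamma_k=O(k^{-d})$. This contradicts \eqref{eq:gamma2}, because $d\geq3$. \qed

\section{Lemmas}

\begin{lem}\label{lem:divergent}
If $P$ is a scale mixture with $J=\infty$, then $\delta_P$ is admissible.
\end{lem}

\begin{proof}
If $r\bar\lambda(r)$ is bounded, Brown's theorem applies. Otherwise there are $r_i\uparrow\infty$ with $r_i\bar\lambda(r_i)\geq2$. With the normalization \eqref{eq:laplace}, monotonicity of $\bar\lambda$ gives
\[
m(r_i)=\exp\left\{-\int_0^{r_i}s\bar\lambda(s)\,\rd s\right\}\leq e^{-r_i}.
\]
Let $P_i$ be the part of $P$ with $g+1\leq r_i^2$. These measures are finite, have finite second moments and increase with $i$. We may assume $P_1\neq0$. Write $m=m_i+\tilde m_i$, where $m_i$ is the marginal of $P_i$. Then
\[
\tilde m_i(r)\leq e^{1/2}m(r_i)\quad(r\geq0),\qquad
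m_i(r)\leq m(r_i)\exp\{-(r^2-r_i^2)/(2r_i^2)\}\quad(r\geq r_i).
\]
Also $\|\delta_P-\delta_{P_i}\|\leq\|x\|\tilde m_i/m$. The difference of the Bayes risks of $\delta_P$ and $\delta_{P_i}$ under $P_i$ is therefore
\[
\int\|\delta_P-\delta_{P_i}\|^2m_i\,\rd x\leq\int\|x\|^2\min(m_i,\tilde m_i)\,\rd x\leq Cr_i^{d+2}e^{-r_i}\to0 .
\]
We conclude as in \citet{Blyth-1951}. If some estimator dominated $\delta_P$, its average with $\delta_P$ would have strictly smaller risk everywhere, by \eqref{eq:midpoint}. The integral of this gain under $P_1$ would be a positive lower bound for all the differences above.
\end{proof}

\begin{lem}\label{lem:residue}
For each $K_0\geq1$ there is an integer $K>K_0+1$, depending only on $K_0$ and $d$, with the following property. For $k$ in an infinite set of positive integers, let $M_k$ and $N_k$ be holomorphic and uniformly bounded on $|z|<K$, with $M_k>0$ on $[-1,1]$, and let $\gamma_k>0$ be bounded. Suppose that $M_k$ converges locally uniformly to a function $M_*$ with a simple zero in $|z|<K_0$, and that
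\[
\int_{-1}^1|M_k(N_k/M_k)'+\gamma_k|\,\rd t\leq C\gamma_kk^{-1/2}.
\]
Then $\gamma_k=O(k^{-d})$.
\end{lem}

\begin{proof}
Put $\eta=1/(2d+1)$, and choose $K$ so that $q=K_0/(K-1)$ satisfies $q^{-\eta}\geq6K_0$. Let
\[
H=N_k'M_k-N_kM_k'+\gamma_kM_k,\qquad\epsilon=\gamma_kk^{-1/2}.
\]
Then $|H|\leq C$ on $|z|\leq K-1$, and $\int_{-1}^1|H|\,\rd t\leq C\epsilon$.

Let $\Gamma$ be a small circle in $|z|<K_0$ around the simple zero $z_*$, with no other zero of $M_*$ on or inside it. For large $k$, $M_k$ is bounded away from zero on $\Gamma$. Since $H/M_k^2=(N_k/M_k)'+\gamma_k/M_k$,
\[
\oint_\Gamma\frac{H}{M_k^2}\,\rd z=\gamma_k\oint_\Gamma\frac{\rd z}{M_k}
=\gamma_k\left\{\frac{2\pi i}{M_*'(z_*)}+o(1)\right\}.
\]
Hence
\begin{equation}\label{eq:res}
\gamma_k\leq C\max_{|z|\leq K_0}|H(z)| .
\end{equation}

We bound the right side by a standard interpolation argument. Let $H_n$ be the Taylor polynomial of $H$ of degree less than $n$, so that $|H-H_n|\leq Cq^n$ on $|z|\leq K_0$. The Legendre polynomial of degree $l$ is bounded by $1$ on $[-1,1]$. By Laplace's integral formula it is bounded by $(3K_0)^l$ on $|z|\leq K_0$. Expanding $H_n$ in Legendre polynomials gives
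\[
\max_{|z|\leq K_0}|H_n|\leq\sum_{l<n}(l+\tfrac12)(3K_0)^l\int_{-1}^1|H_n|\,\rd t
\leq(6K_0)^n\int_{-1}^1|H_n|\,\rd t .
\]
Therefore $\max_{|z|\leq K_0}|H|\leq Cq^{-\eta n}(\epsilon+q^n)$. For large $k$ we have $\epsilon<1$, and we choose $n$ with $q^n\leq\epsilon<q^{n-1}$. Then \eqref{eq:res} becomes
\[
\gamma_k\leq C(\gamma_kk^{-1/2})^{1-\eta},
\]
that is, $\gamma_k\leq Ck^{-(1-\eta)/(2\eta)}=Ck^{-d}$.
\end{proof}

\end{document}
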